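# On Regularized Covariance Estimators with Piecewise Linear Solution Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The condition-number-regularized covariance estimator (CondReg) has a piecewise linear solution path, which Oh, Rajaratnam and Won compute from the $p$ sorted sample eigenvalues in $O(p)$ operations. We determine how far this theorem extends. We replace the log condition number by any symmetric, convex, positively homogeneous measure of spread of the log-eigenvalues. We replace the negative log-determinant by any separable spectral loss that is smooth, has negative derivative, and is convex on the logarithmic scale. Within this class, the path of the precision matrix is piecewise linear for every positive definite sample covariance matrix if and only if the loss is Gaussian and the spread is an elasso penalty of Tyler and Yi. Sufficiency was known. We prove necessity, using only the initial part of the path. For each of these estimators we also compute the entire path from the sorted eigenvalues in $O(p)$ operations, including for singular data. Listing its knots in order costs $\Theta(p(1+H))$ operations in the decision tree model, where $H$ is the entropy of the penalty weights.

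## 1 Introduction

The CondReg estimator of Won et al. (2013) stabilizes a $p\times p$ sample covariance matrix $S$ by bounding the ratio of the extreme eigenvalues of the estimate. In terms of the precision matrix $\Omega=\Sigma^{-1}\succ0$, it solves

$$
\text{minimize } \operatorname{tr}(\Omega S)-\log\det\Omega\quad\text{subject to }\operatorname{cond}(\Omega^{-1})\le\kappa. \tag{1}
$$

The solution truncates the reciprocal sample eigenvalues to an interval $[u,v]$. Oh et al. (n.d., Theorem 1) prove that $(u,v)$ follows a continuous polygonal line as $\kappa$ varies, and that $O(p)$ operations produce this line once the sorted eigenvalues are known. It is natural to ask which other estimators share these two properties.

Two extensions are known. Oh et al. (2015) keep the constraint and allow other separable spectral losses. They obtain piecewise smooth paths governed by differential equations. Tyler and Yi (2020) keep the loss and replace the log condition number by an *elasso* penalty. For the vector $x$ of log-eigenvalues of $\Sigma$, with ordered entries $x_{(1)}\ge\dots\ge x_{(p)}$, this penalty is

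$$
\pi_a(x)=\sum_{i=1}^p a_ix_{(i)},\qquad a_1\ge\dots\ge a_p,\quad \sum_{i=1}^p a_i=0,\quad a\ne0. \tag{2}
$$

CondReg corresponds to $a=(1,0,\dots,0,-1)$. For nonsingular $S$, Tyler and Yi show that the precision matrix is piecewise linear in the penalty parameter. They find the knots one after another by merging groups of eigenvalues, which takes $O(p\log p)$ operations if a priority queue is used. Neither extension identifies all estimators with a piecewise linear path. The corresponding question for regression is studied by Rosset and Zhu (2007), whose sufficient condition requires a piecewise quadratic loss and does not cover (1).

We vary the loss and the constraint together. Let $p\ge2$. Call $\pi:\mathbb R^p\to\mathbb R$ a *spread* if it is convex, positively homogeneous, invariant under permutations and under adding constant vectors, and positive on nonconstant vectors. No smoothness or polyhedrality is assumed. Put

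$$
\operatorname{cond}_\pi(\Sigma)=\exp \pi(\log\lambda_1(\Sigma),\dots,\log\lambda_p(\Sigma)).
$$

Convexity of $\pi$ is equivalent to geodesic convexity of $\log\operatorname{cond}_\pi$ (Tyler and Yi, 2019, Theorem 3.1). Call $\phi\in C^2(0,\infty)$ a *loss generator* if $\phi'<0$ and $y\mapsto\phi(e^y)$ is convex. Examples are $-\log\omega$, $-\log\omega+1/\omega$, and $\omega^{-\gamma}$ with $\gamma>0$. We study

$$
\text{minimize } \operatorname{tr}(\Omega S)+\operatorname{tr}\phi(\Omega)\quad\text{subject to }\operatorname{cond}_\pi(\Omega^{-1})\le\kappa. \tag{3}
$$

We obtain three results.

1. The path of (3) is piecewise linear for all $S\succ0$ only if the loss is Gaussian and $\pi$ has the form (2). This is the converse of the result of Tyler and Yi.
2. For all these estimators and every positive semidefinite $S\neq0$, the entire path is computable from the sorted eigenvalues in $O(p)$ operations, uniformly in $a$.
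3. For each $a$, the worst-case cost of listing the knots in order is determined, up to absolute constants, in the decision tree model. For distinct weights it is of order $p\log p$, so traversing the path knot by knot cannot achieve the second result in that model.

Thus the linear-time theorem of Oh et al. (n.d.) extends to every member of the family (3) that has piecewise linear paths. Throughout, operations are arithmetic operations and comparisons of real numbers. As in the earlier work, the spectral decomposition of $S$ is taken as given.

## 2 Complete characterization of piecewise linear paths

We first reduce (3) to a problem on eigenvalues. For the Gaussian loss this reduction is in Tyler and Yi (2020, Section 2). Write $\psi(\omega)=-\omega\phi'(\omega)$, which is positive, nonincreasing and continuously differentiable. Scalar functions act entrywise on vectors, $\circ$ denotes the entrywise product, and $\mathbf 1$ is the vector of ones.

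**Proposition 1.** *Let $S=Q\operatorname{diag}(l)Q^T\succ0$ with $Q$ orthogonal, and let $t=\log\kappa\ge0$. Then (3) has the unique solution $\hat\Omega(\kappa)=Q\operatorname{diag}(\omega)Q^T$, where $x=-\log\omega$ is the unique minimizer of*

$$
J(x)=\sum_{i=1}^p\{l_ie^{-x_i}+\phi(e^{-x_i})\}\quad\text{subject to }\pi(x)\le t.
$$

*The vector $\omega$ is continuous in $t$, satisfies $\omega_i\le\omega_j$ whenever $l_i\ge l_j$, and obeys*

$$
\sum_{i=1}^p\{l_i\omega_i-\psi(\omega_i)\}=0. \tag{4}
$$

*If $l$ is not constant, then for all small $t>0$ there are $\eta>0$ and $g\in\partial\pi(x)$ such that*

$$
\pi(x)=t,\qquad l\circ\omega-\psi(\omega)=\eta g. \tag{5}
$$

*Proof.* The derivative of $l_ie^y+\phi(e^y)$ is $l_ie^y-\psi(e^y)$, which is strictly increasing and changes sign. So $J$ is strictly convex and coercive, and $x$ exists and is unique. If $l_i\ge l_j$ and $\omega_i>\omega_j$, exchanging $\omega_i$ and $\omega_j$ would not increase $J$, contrary to uniqueness. Equation (4) is stationarity in the feasible directions $\pm\mathbf 1$.

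If $l$ is not constant, neither is the unconstrained minimizer of $J$. The constraint is therefore active for small $t>0$, with a positive multiplier. The origin is strictly feasible, so the Karush–Kuhn–Tucker condition (5) holds.

Let $t_n\to t$. The minimizers $x(t_n)$ are bounded, and their limit points are feasible for $t$. These limit points are optimal, because $x(t)$ is a limit of points feasible for $t_n$, namely $(t_n/t)x(t)$, or $x(t)$ itself if $t=0$. This proves continuity.

Finally, $\operatorname{tr}(\Omega S)$ is at least the inner product of the decreasing eigenvalues of $S$ with the increasing eigenvalues of $\Omega$. Equality holds exactly when one orthogonal matrix diagonalizes both matrices in these orders (Theobald, 1975). Since $\omega$ is constant wherever $l$ is, the matrix solution is unique and has the stated form. □

We call the path *piecewise linear* if $[1,\infty)$ is a union of finitely many closed intervals on each of which $\hat\Omega(\kappa)$ stays on one line in matrix space. We say that it *starts straight* if this holds on some interval $[1,\kappa_0]$ with $\kappa_0>1$, where $\kappa_0$ may depend on $S$. The second, weaker property already determines the loss.

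**Lemma 1.** *If the path of (3) starts straight for every $S\succ0$, then $\phi(\omega)=-c\log\omega+c'$ for constants $c>0$ and $c'$.*

*Proof.* Fix $u_0>0$ and put $\bar l=\psi(u_0)/u_0$. For $0<\delta<\bar l$, take $l_1=\bar l+(p-1)\delta$ and $l_2=\dots=l_p=\bar l-\delta$. Then $\omega=(u,v,\dots,v)$, with $u<v$ for small $t>0$. By (4),

$$
\{l_1u-\psi(u)\}+(p-1)\{l_2v-\psi(v)\}=0. \tag{6}
$$

At $t=0$ we have $u=v=u_0$. Near this point, (6) defines $v$ as a decreasing $C^1$ function of $u$. Its slope at $u_0$ is $-\mu$, where

$$
\mu=\frac{l_1-\psi'(u_0)}{(p-1)\{l_2-\psi'(u_0)\}}>0.
$$

The path is continuous and starts straight, so $(u,v)=(u_0-\sigma,u_0+\mu\sigma)$ solves (6) for all small $\sigma\ge0$. With $\rho(h)=\psi(u_0+h)-\psi(u_0)-\psi'(u_0)h$, this reads

$$
\rho(-\sigma)+(p-1)\rho(\mu\sigma)=0.
$$

The number $\mu$ is strictly increasing in $\delta$. Two choices of $\delta$ therefore give $\mu<\mu'$ with $\rho(\mu\sigma)=\rho(\mu'\sigma)$ for small $\sigma\geq0$. For small $h\ge0$, iteration gives $\rho(h)=\rho((\mu/\mu')^nh)\to0$. So $\rho$ vanishes just to the right of zero, and by the last display also just to the left.

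Since $u_0$ was arbitrary, $\psi$ is affine on $(0,\infty)$. Being positive and nonincreasing, it is a constant $c>0$. □

Replacing $S$ by $S/c$, we assume from now on that $\phi=-\log$. Which spreads remain possible? The main step is the following lemma. Its proof compares two data sets whose estimates initially agree up to scale.

**Lemma 2.** *Let $\phi=-\log$. If the path of (3) starts straight for every $S\succ0$ in a neighborhood of the identity, then $\pi=\pi_a$ for some $a$ as in (2).*

*Proof.* See Appendix 1. □

It remains to compute the path for $\pi=\pi_a$. Let $S\ne0$ be positive semidefinite of rank $r$. Denote its distinct eigenvalues by $d_1>\dots>d_q\ge0$, their multiplicities by $m_k$, and its spectral projections by $E_k$. If $q=1$, the path is the single point $S^{-1}$, so assume $q\ge2$. For $0\le k\le q$, set

$$
N_k=\sum_{h\le k}m_h,\qquad L_k=\sum_{h\le k}m_hd_h,\qquad A_k=\sum_{i\le N_k}a_i.
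$$

As functions of $N_k$, the sequence $L_k$ is strictly concave and the sequence $A_k$ is concave. Moreover, $A_0=A_q=0$ and $A_k>0$ for $0<k<q$. We seek solutions of the form

$$
\Omega=\sum_{k=1}^q\omega_kE_k. \tag{7}
$$

For singular $S$, the symbol $\hat\Omega(\kappa)$ refers to the solution of this form. The next lemma is the convex minorant criterion of isotonic regression (Barlow et al., 1972), adapted to (3).

**Lemma 3.** *Let $\eta\ge0$ and $0<\omega_1\le\dots\le\omega_q$, and put*

$$
c_k=N_k+\eta A_k-\sum_{h\le k}m_hd_h\omega_h.
$$

*Suppose that all $c_k\ge0$, that $c_q=0$, and that $c_k=0$ whenever $\omega_k<\omega_{k+1}$. Then (7) solves (3) for $\kappa=\operatorname{cond}_\pi(\Omega^{-1})$, and it is the only solution of that form. If $S\succ0$, at most one $\omega$ satisfies these conditions for a given $\eta$.*

*Proof.* Given a competing matrix, attach its increasing eigenvalues to the ordered eigenvectors of $S$, and then average their logarithms over each eigenspace. By the trace inequality, convexity and symmetry, this increases neither the loss nor $\operatorname{cond}_\pi$. It thus suffices to consider competitors $\sum_k e^{y'_k}E_k$ with $y'$ nondecreasing. For these, the loss plus $\eta\log\operatorname{cond}_\pi$ equals

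$$
G(y')=\sum_{k=1}^q\left[m_kd_ke^{y'_k}-\{m_k+\eta(A_k-A_{k-1})\}y'_k\right].
$$

The function $G$ is convex, and its $k$th partial derivative at $y=\log\omega$ is $c_{k-1}-c_k$. Summation by parts gives

$$
G(y')-G(y)\ge\sum_{k=1}^{q-1}c_k\{(y'_{k+1}-y'_k)-(y_{k+1}-y_k)\}\ge0.
$$

Since $\eta\geq0$, no feasible competitor has a smaller loss.

The constraint is convex in $y$, and the loss is strictly convex in each $y_k$ with $d_k>0$. Two solutions of the form (7) therefore agree in those coordinates. Equality of their losses fixes the remaining coordinate, if there is one. The last claim follows from the strict convexity of $G$ when $S\succ0$. □

Lemma 3 asks for the lower convex hull of the moving planar points

$$
Y_k(\eta)=(L_k,\;N_k+\eta A_k),\qquad 0\le k\le q.
$$

Such a moving hull can be read from one hull in three dimensions, a correspondence familiar in computational geometry (Chan, 2003). Here the relevant points are $X_k=(L_k,N_k,A_k)$. Because the $d_k$ are strictly decreasing, their projections $(L_k,N_k)$ are the consecutive vertices of a strictly convex polygon. Call a triangulation of this polygon by diagonals *lower* if, for each triangle, no $X_h$ lies below the plane through the three corresponding points.

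We use the following theorem of Aggarwal et al. (1989): *if points in $\mathbb R^3$ project onto the vertices of a convex polygon and are given in the order of that polygon, then their convex hull can be computed deterministically in a linear number of operations.* Projecting the lower faces gives a lower triangulation in $O(q)$ operations. Coplanar quadruples are removed by adding $\epsilon^{k+1}$ to $A_k$ symbolically, at constant cost per test (Edelsbrunner and Mücke, 1990). Letting $\epsilon\to0$ shows that the result is also lower for the unperturbed points.

The edges of a lower triangulation are the nodes of a binary tree. The node $(i,j)$ represents the indices $i<h\le j$. The root is $(0,q)$, the leaves are the sides $(k-1,k)$, and a triangle $i<k<j$ makes $(i,k)$ and $(k,j)$ the children of $(i,j)$. Each $k\in\{1,\dots,q-1\}$ is the middle vertex of exactly one triangle. We define its *knot*, which we also attach to the node $(i,j)$, by

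$$
\eta_k=\frac{(L_k-L_i)(N_j-N_k)-(L_j-L_k)(N_k-N_i)}{(L_j-L_k)(A_k-A_i)-(L_k-L_i)(A_j-A_k)}. \tag{8}
$$

A node is *alive* from its own knot, inclusive, until the knot of its parent, exclusive. Leaves are alive from $0$, and the root stays alive forever. Put $\eta_0=0$ if $S\succ0$ and $\eta_0=\eta_{q-1}$ otherwise. For $\eta\ge\eta_0$ and each node $(i,j)$ alive at $\eta$, set

$$
\omega_h(\eta)=\frac{N_j-N_i+\eta(A_j-A_i)}{L_j-L_i},\qquad i<h\le j. \tag{9}
$$

**Lemma 4.**

*(a) For each triangle $i<k<j$, we have $0<\eta_k<\infty$, and $A_h$ is not an affine function of $N_h$ on $\{i,k,j\}$. Knots do not decrease from child to parent.*

*(b) Formula (9) defines a continuous function $\omega(\eta)$ on $[\eta_0,\infty)$ that satisfies the conditions of Lemma 3. Moreover, $\omega_k(\eta)=\omega_{k+1}(\eta)$ if and only if $\eta\ge\eta_k$.*

*(c) If $S$ is singular, then $\eta_0=(p-r)/(a_1+\dots+a_r)$. The conditions of Lemma 3 still hold at $\eta_0$ when $\omega_q$ is increased by any amount.*

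*Proof.* (a) Since the triangulation is lower, there are $\beta,\gamma$ such that $D_h=A_h-\beta L_h+\gamma N_h$ attains its minimum over $h$ at $i$, $k$ and $j$. Suppose $\beta\le0$. Then $D$ is concave in $N$ and has an interior minimum, so it is constant. Its concave summand $A$ is then affine, contrary to $A_0=A_q=0<A_k$. Hence $\beta>0$, and $A$ is strictly concave on $\{i,k,j\}$.

Next, $D_q\ge D_i$ and $i\le q-2$ give

$$
\gamma(N_q-N_i)\ge A_i+\beta(L_q-L_i)>0.
$$

Dividing $D$ by $\gamma>0$ shows that, at $\eta=1/\gamma$, the points $Y_i,Y_k,Y_j$ lie on a nonvertical line with no $Y_h$ below it. Their collinearity is the equation obtained by clearing the denominator in (8). The numerator there is positive, so $\eta_k=1/\gamma$.

Call a node $(i,j)$ with $L_i<L_j$ *supporting* at $\eta$ if no $Y_h(\eta)$ lies below the line through $Y_i(\eta)$ and $Y_j(\eta)$. We have shown that such a node is supporting at its own knot and at its parent's knot, when these exist. We also use the following observation, in which the sign comes from strict concavity of $L$:

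$$
\text{for any } i<k<j,\text{ the height of } Y_k \text{ above the line } Y_iY_j \text{ is affine in } \eta \text{ and negative at } \eta=0. \tag{10}
$$

For a triangle $i<k<j$, this height vanishes at $\eta_k$. So $(i,j)$ is not supporting before $\eta_k$, and its parent's knot is at least $\eta_k$.

(b) The height of every $Y_h$ above the line of a node is affine in $\eta$, so each node is supporting on an interval. Leaves with $L_i<L_j$ are supporting at $0$. The root stays supporting after its knot, because $A_h\ge0=A_0=A_q$. Hence every node with $L_i<L_j$ is supporting while alive. The only possible node with $L_i=L_j$ is the leaf $(q-1,q)$ for singular $S$, and it is not alive for $\eta\ge\eta_0$.

By (a), the nodes alive at $\eta$ partition $\{1,\dots,q\}$. Their chords form a chain from $Y_0$ to $Y_q$, and each lies on a supporting line. The slopes (9) are therefore nondecreasing, and the first is positive. The number $c_k$ is the height of $Y_k$ above this chain. It is nonnegative and vanishes at the ends of the chords, as Lemma 3 requires. Continuity holds because a child and its parent have the same slope at the parent's knot.

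For $\eta\ge\eta_k$, the indices $k$ and $k+1$ belong to the same living node. For $\eta<\eta_k$, they belong to adjacent living nodes $(i,k)$ and $(k,j)$. If these had equal slopes, (10) would place $Y_k$ strictly above the line $Y_iY_j$ just after $\eta$, while both nodes are still alive. This contradicts convexity of the chain.

(c) At $\eta_{q-1}$, the points $Y_{q-1}$ and $Y_q$ have the same abscissa and lie on a nonvertical line, so they coincide. This gives $r+\eta_0A_{q-1}=p$ and $c_{q-1}=c_q=0$. Since $d_q=0$, no $c_k$ depends on $\omega_q$. □

The preceding lemmas give the main result.

**Theorem 1.** *Let $p\ge2$, let $\phi$ be a loss generator, and let $\pi$ be a spread. The following are equivalent.*

*(i) The path of (3) is piecewise linear for every $S\succ0$.*

*(ii) The path of (3) starts straight for every $S\succ0$.*

*(iii) $\phi=-c\log+c'$ with $c>0$, and $\pi=\pi_a$ for some $a$ as in (2).*

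*Suppose these conditions hold, and let $S\ne0$ be positive semidefinite with $q$ distinct eigenvalues. Then the solutions of the form (7) trace a connected polygonal line with at most $q-1$ pieces. If $S$ is singular, the last piece is a half-line in the direction of the projection onto its null space. Given $a$ and the sorted eigenvalues of $S/c$, Algorithm 1 computes the entire path, in the representation (9), in $O(p)$ operations. The implied constant does not depend on $a$.*

*Proof.* Clearly (i) implies (ii), and Lemmas 1 and 2 show that (ii) implies (iii). Assume (iii), and take $c=1$ and $q\ge2$ without loss of generality.

By Lemma 4, the curve $\Omega(\eta)=\sum_k\omega_k(\eta)E_k$, $\eta\ge\eta_0$, is continuous and affine between knots. From the largest knot onward it equals $(p/\operatorname{tr}S)I$, which corresponds to $\kappa=1$. If $S\succ0$, its other end is $S^{-1}$, which solves (3) for all $\kappa\ge\operatorname{cond}_\pi(S)$. If $S$ is singular, append the half-line $\Omega(\eta_0)+\tau E_q$, $\tau\ge0$. Along it, $\log\operatorname{cond}_\pi(\Omega^{-1})$ increases by $A_{q-1}\log\{1+\tau/\omega_q(\eta_0)\}$, which is unbounded.

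By Lemma 3, each point of this curve is the unique solution of the form (7) for its own value of $\kappa$. By the intermediate value theorem, every $\kappa\ge1$ is accounted for. There are $q-1$ knots, one of which is $\eta_0$ in the singular case, so there are at most $q-1$ pieces. In particular, (i) holds.

Line 1 of Algorithm 1 takes $O(p)$ operations. Line 2 takes $O(q)$ by the theorem of Aggarwal et al. (1989). The remaining lines take constant time for each of the $2q-1$ nodes. □

**Algorithm 1** Convex hull path algorithm

1. Group equal eigenvalues and form $X_k=(L_k,N_k,A_k)$ for $0\le k\le q$.
2. Compute a lower triangulation and its tree.
3. Compute the knot (8) of each triangle.
4. For each node with $L_i<L_j$, record its lifetime and the two coefficients of (9).
5. Return the labeled tree and $\eta_0$.

The tree gives the eigenvalues at any value of the Lagrange multiplier $\eta$ in $O(p)$ operations. For general weights, locating a prescribed $\kappa$ on the path requires solving a scalar equation.

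**Remark 1.** For $a=(1,0,\dots,0,-1)$, the map $\Omega\mapsto(\omega_1,\omega_q)$ sends our path to the $(u,v)$ path of Oh et al. (n.d.). In the singular case $\eta_0=p-r$, and Lemma 4(c) gives their vertical half-line.

**Remark 2.** In contrast to least squares regression, a polyhedral regularizer is not enough. The spread $\sum_i|x_i-\operatorname{median}(x)|$ has the form (2). For $p\ge3$, the spreads $\sum_i|x_i-\bar x|$, $\max_i|x_i-\bar x|$ and $\|x-\bar x\mathbf 1\|_2$ do not, because they are not linear on the cone of decreasing vectors. By Lemma 2, each of these three produces Gaussian paths that are not piecewise linear, for data arbitrarily close to the identity.

## 3 Fast method for ordering the knots

The forward and backward algorithms of Oh et al. (n.d.) return the knots in order, whereas Algorithm 1 returns them in a tree. We now determine the cost of ordering them. Let the distinct values of $a$, from largest to smallest, have multiplicities $p_1,\dots,p_m$. Put $b_0=0$, $b_\nu=p_1+\dots+p_\nu$, and

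$$
H=\sum_{\nu=1}^m\frac{p_\nu}{p}\log_2\frac{p}{p_\nu}.
$$

For the lower bound we use decision trees whose tests are arbitrary functions of the eigenvalues with at most three outcomes, and whose leaves are labeled by permutations.

**Theorem 2.** *Let $\phi=-\log$ and $\pi=\pi_a$. For every positive semidefinite $S\neq0$, the knots can be listed in order from the sorted eigenvalues in $O(p(1+H))$ operations. For every fixed $a$, a decision tree that finds the permutation sorting the knots needs at least $p(H-3)/\log_23$ tests for some $S\succ0$ with distinct eigenvalues. Counting the $p-1$ steps needed to write the answer, the worst-case cost is therefore $\Theta(p(1+H))$.*

*Proof.* Run Algorithm 1. Assign $k$ to level $\nu$ if $b_{\nu-1}<N_k\le b_\nu$, and let $i<k<j$ be its triangle. Since $A$ is affine in $N$ on $[b_{\nu-1},b_\nu]$, Lemma 4(a) shows that $N_i<b_{\nu-1}$ or $N_j>b_\nu$.

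In the first case, each $k'<k$ of the same level satisfies $i<k'<k$. Its node is then a descendant of $(i,j)$, so $\eta_{k'}\le\eta_k$. In the second case the same holds for each $k'>k$ of that level. The knots of level $\nu$ thus split into two monotone lists, of total length at most $p_\nu$.

We combine the lists by standard balanced merging. Give each list of level $\nu$ the nominal size $2^{\lceil\log_2p_\nu\rceil}$, so that the nominal sizes sum to at most $4p$. Repeatedly merge two lists of equal nominal size, doubling that size. A knot of level $\nu$ takes part in at most $\log_2(4p/p_\nu)$ such merges. The nominal sizes that remain are distinct powers of two, so merging these lists from the smallest upward costs $O(p)$. The total is $O(p(1+H))$.

The lower bound is proved in Appendix 2. □

For CondReg, $H\le\log_23$, and we recover the ordered $O(p)$ bound of Oh et al. (n.d.). The same bound holds whenever the weights take a bounded number of values. For distinct weights, $H=\log_2p$, and ordering the knots costs a factor of order $\log p$ more than Algorithm 1.

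## Appendix 1

*Proof of Lemma 2.* Let $P=\partial\pi(0)$. This is a compact, convex, permutation-invariant subset of $\mathbf 1^\perp$ with support function $\pi$, and

$$
\partial\pi(x)=\{g\in P:\langle g,x\rangle=\pi(x)\}.
$$

Fix a partition of $\{1,\dots,p\}$ into at least two blocks. Let $V$ be the space of vectors that are constant on blocks and sum to zero, and let $K=P\cap V$. Averaging over blocks maps $P$ onto $K$, so the restriction of $\pi$ to $V$ is the support function of $K$. Since $\pi>0$ on $V\setminus\{0\}$, the origin is interior to $K$ in $V$.

Let $g$ be a boundary point of $K$ whose outer normal $\xi\in V$ is unique up to a positive factor. Normalize it by $\langle g,\xi\rangle=p$. The first three steps show that the entries of $\xi$ take only two values.

*Step 1: the initial segment.* Take $S=\operatorname{diag}(l)$ with $l=\mathbf 1+\varepsilon g$, where $\varepsilon>0$ is small. By Proposition 1, $\omega(t)$ is constant on blocks, $\langle l,\omega(t)\rangle=p$, and $\omega(0)=\mathbf 1$. For small $t$, the map $t\mapsto\omega(t)$ is continuous and injective, with values on a line. It therefore traces a segment $\mathbf 1-\sigma\zeta$, $0\le\sigma\le\sigma_0$. Here $\zeta\ne0$ is constant on blocks, and it is not a constant vector because $\langle l,\zeta\rangle=0$.

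By (5), $l\circ\omega(t)-\mathbf 1$ is a positive multiple of a boundary point $g(t)$ of $K$ with $\langle g(t),x(t)\rangle=\pi(x(t))$. As $t\to0$, we have $l\circ\omega(t)-\mathbf 1\to\varepsilon g$. Radial projection onto the boundary of $K$ is continuous, so $g(t)\to g$. Also $x(t)/\sigma\to\zeta$. Thus $\langle g,\zeta\rangle=\pi(\zeta)$, and uniqueness of the normal shows that $\zeta$ is a positive multiple of $\xi$ plus a constant vector.

Using $\langle l,\omega\rangle=p$ to fix the scale, we can now write the initial segment as

$$
\omega=\frac{\mathbf 1-s\xi}{1-\varepsilon s},\qquad 0\le s<s_0(\varepsilon).
$$

Define two functions that do not depend on $\varepsilon$:

$$
z(s)=-\log(\mathbf 1-s\xi),\qquad w(s)=g\circ(\mathbf 1-s\xi)+s\mathbf 1.
$$

Then $x-z(s)$ is a constant vector, and $(1-\varepsilon s)(l\circ\omega-\mathbf 1)=\varepsilon w(s)-s\xi$. By (5), for $0<s<s_0(\varepsilon)$,

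$$
\varepsilon w(s)-s\xi\ \text{ is a positive multiple of an element of }\ \partial\pi(z(s)). \tag{11}
$$

*Step 2: eliminating $\pi$.* The function $f(s)=\pi(z(s))$ is positive and locally Lipschitz for small $s>0$, hence differentiable almost everywhere. Let $s$ be a point of differentiability and let $\gamma\in\partial\pi(z(s))$. The function $f(\cdot)-\langle\gamma,z(\cdot)\rangle$ is nonnegative and vanishes at $s$. So $\langle\gamma,z\rangle=f$ and $\langle\gamma,z'\rangle=f'$ at $s$, and $\gamma$ is orthogonal to $fz'-f'z$.

Apply (11) with two different values of $\varepsilon$. For almost every small $s>0$, both $w$ and $\xi$ are then orthogonal to $fz'-f'z$. Since $f>0$, it follows that

$$
\langle w,z'\rangle\langle\xi,z\rangle=\langle\xi,z'\rangle\langle w,z\rangle. \tag{12}
$$

Both sides are analytic, so (12) holds for all $s$ near zero.

*Step 3: counting poles.* Put $R(s)=p^{-1}\sum_i(1-s\xi_i)^{-1}$. From $z_i'=\xi_i/(1-s\xi_i)$, $\sum_i\xi_i=0$ and $\langle g,\xi\rangle=p$, we obtain

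$$
\langle\mathbf 1,z'\rangle=\frac{p(R-1)}{s},\qquad \langle\xi,z'\rangle=\frac{p(R-1)}{s^2},\qquad \langle w,z'\rangle=pR.
$$

Hence (12) becomes

$$
\sum_{i=1}^p\left[s^2R(s)\xi_i-\{R(s)-1\}w_i(s)\right]\log(1-s\xi_i)=0.
$$

The functions $\log(1-s\alpha)$, for distinct nonzero $\alpha$, are linearly independent over the rational functions. Indeed, analytic continuation around $s=1/\alpha$ adds a nonzero constant to one of them and leaves the others unchanged.

Fix a nonzero value $\alpha$ among the entries of $\xi$. Put $B=\{i:\xi_i=\alpha\}$ and $U(s)=\sum_{i\in B}w_i(s)$, a polynomial of degree at most one. The coefficient of $\log(1-s\alpha)$ must vanish, which gives

$$
R(s)=\frac{U(s)}{U(s)-\alpha|B|s^2}.
$$

So $R$ tends to zero at infinity and has at most two poles. By its definition, $R$ tends to the proportion of zero entries of $\xi$, and it has a pole at the reciprocal of each nonzero value of $\xi$. Therefore $\xi$ takes exactly two values.

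*Step 4: identifying $\pi$.* Let $\mathbf 1_B$ denote the indicator vector of $B$, and put $M(k)=\pi(\mathbf 1_B)$ for $|B|=k$. Then $M(0)=M(p)=0$. A full-dimensional closed convex set is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8). Step 3 therefore yields

$$
K=\Big\{g\in V:\ \sum_{i\in B}g_i\le M(|B|)\ \text{ for every union } B \text{ of blocks}\Big\}. \tag{13}
$$

We claim that $M$ is concave. Subadditivity and invariance under constant shifts give $M(2)\le2M(1)$ and $M(p-2)\le2M(p-1)$, which is concavity at $1$ and at $p-1$.

For $2\le k\le p-2$, use the blocks $\{1,\dots,k-1\}$, $\{k,k+1\}$ and $\{k+2,\dots,p\}$. By (13), $K$ is a polygon whose edge normals take two values. The vectors of $V$ with three strictly decreasing block values form an open sector containing no edge normal. So one vertex $g$ of $K$ maximizes all the linear functionals in the closure of this sector. The two boundary rays of the sector give

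$$
\sum_{i\le k-1}g_i=M(k-1),\qquad\sum_{i\le k+1}g_i=M(k+1).
$$

Since $g\in P$ and $g_k=g_{k+1}$, we obtain

$$
M(k)\ge\sum_{i\le k}g_i=\tfrac12\{M(k-1)+M(k+1)\},
$$

which proves the claim.

We finish with the greedy argument of Edmonds (1970). Put $a_k=M(k)-M(k-1)$. The vector $a$ is nonincreasing, nonzero, and sums to zero. Applying (13) to the partition into singletons shows that $a\in P$. For $x_1\ge\dots\ge x_p$, sublinearity and shift invariance then give

$$
\langle a,x\rangle\le\pi(x)\le\sum_{k=1}^{p-1}(x_k-x_{k+1})M(k)=\langle a,x\rangle.
$$

By symmetry, $\pi=\pi_a$. □

## Appendix 2

*Proof of the lower bound in Theorem 2.* Since $a$ is not constant, $m\ge2$. Call an ordering of $1,\dots,p-1$ *admissible* if:

- it begins with $b_{m-1}$;
- for each $\nu<m$, the indices in $(b_{\nu-1},b_\nu]$ appear in decreasing order;
- the indices in $(b_{m-1},p-1]$ appear in increasing order.

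The number of admissible orderings is

$$
\frac{(p-2)!\,p_{m-1}p_m}{\prod_\nu p_\nu!}\ \ge\ \frac{p!}{p^2\prod_\nu p_\nu!}\ \ge\ \frac{2^{pH}}{p^2e^p}\ \ge\ 2^{p(H-3)}.
$$

A decision tree of depth $T$ has at most $3^T$ leaves. It therefore suffices to realize each admissible ordering as the strict order of the knots for some $l_1>\dots>l_p>0$.

Choose distinct times $\theta_1,\dots,\theta_{p-1}\in(0,1/|a_p|)$ in the given order. Start from singleton groups. At time $\theta_k$, join the group $I$ ending at $k$ with the group $J$ starting at $k+1$. Write $a(B)$ and $\bar a_B$ for the sum and the mean of the weights in a group $B$. Admissibility ensures that $I\cup J$ contains two different weights, so $\bar a_I>\bar a_J$ at every merger.

Give the final group mass $1$. Working backward through the mergers, split each mass in the ratio

$$
l(I):l(J)=\{|I|+\theta_ka(I)\}:\{|J|+\theta_ka(J)\}.
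$$

Both terms on the right are positive, so this defines positive masses $l_1,\dots,l_p$ for the singletons. For $0\le\eta\le\max_k\theta_k$, put

$$
\tilde\omega_h(\eta)=\frac{|B|+\eta a(B)}{l(B)},
$$

where $B$ is the group containing $h$ at time $\eta$. This function is positive, and the choice of masses makes it continuous.

Before $\theta_k$, and between mergers, the ratio $\tilde\omega_{k+1}/\tilde\omega_k$ is a constant multiple of $(1+\eta\bar a_J)/(1+\eta\bar a_I)$, where $I$ and $J$ are the groups currently containing $k$ and $k+1$. The ratio is thus nonincreasing, strictly decreasing just before $\theta_k$, and equal to $1$ at $\theta_k$. So it exceeds $1$ for $\eta<\theta_k$. Taking $\eta=0$ gives $l_1>\dots>l_p$.

We check the conditions of Lemma 3 for $\tilde\omega$. The quantity $c_k$ is continuous in $\eta$ and vanishes when $k$ is the last index of a group. Suppose instead that $k$ and $k+1$ lie in a group $B$. While $B$ exists, (10) shows that $c_k$ agrees with an affine function that is negative at zero. By continuity and induction over the mergers, $c_k\ge0$ when $B$ is formed. That affine function is therefore increasing, and $c_k$ stays nonnegative.

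By the uniqueness statement in Lemma 3, $\tilde\omega(\eta)=\omega(\eta)$. Lemma 4(b) now gives $\eta_k=\theta_k$ for every $k$. □

## References

Aggarwal, A., L. J. Guibas, J. Saxe, and P. W. Shor (1989). A linear-time algorithm for computing the Voronoi diagram of a convex polygon. *Discrete & Computational Geometry* 4, 591–604.

Barlow, R. E., D. J. Bartholomew, J. M. Bremner, and H. D. Brunk (1972). *Statistical Inference under Order Restrictions*. Wiley.

Chan, T. M. (2003). A minimalist's implementation of the 3-d divide-and-conquer convex hull algorithm. Manuscript.

Edelsbrunner, H. and E. P. Mücke (1990). Simulation of simplicity: A technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics* 9(1), 66–104.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pp. 69–87. Gordon and Breach.

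Oh, S.-Y., B. Rajaratnam, and J.-H. Won (n.d.). On the solution path of regularized covariance estimators. Manuscript.

Oh, S.-Y., B. Rajaratnam, and J.-H. Won (2015). Towards a sparse, scalable, and stably positive definite (inverse) covariance estimator. arXiv:1502.00471.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Rosset, S. and J. Zhu (2007). Piecewise linear regularized solution paths. *The Annals of Statistics* 35(3), 1012–1030.

Theobald, C. M. (1975). An inequality for the trace of the product of two symmetric matrices. *Mathematical Proceedings of the Cambridge Philosophical Society* 77(2), 265–267.

Tyler, D. E. and M. Yi (2019). Shrinking the sample covariance matrix using convex penalties on the matrix-log transformation. arXiv:1903.08281.

Tyler, D. E. and M. Yi (2020). Lassoing eigenvalues. *Biometrika* 107(2), 397–414. Numbering follows arXiv:1805.08300.

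Won, J.-H., J. Lim, S.-J. Kim, and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. *Journal of the Royal Statistical Society: Series B* 75(3), 427–450.
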